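# Sharpe Ratio Consistency When Screening Errors Do Not Vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caner, Capponi, Sun and Tan (2026) show that the squared Sharpe ratio of a screened minimum variance portfolio is consistent for that of a target set of stocks, provided the screened set is nested with the target and almost exact. We remove both requirements. First, we give a rate for the plug-in estimator under arbitrary non-nested errors. Second, we construct a corrected estimator that remains consistent when stocks are misclassified at random with non-vanishing probability, such as 49%. Both results allow pervasive factors and further data-dependent mistakes. With three independent screening agents, the error rates need not be known. Third, we find the limit of any correction. If each of $p$ stocks is classified correctly with probability $(1+\delta)/2$, the target Sharpe ratio is uniformly estimable over markets with bounded eigenvalues and row sums if and only if $\delta=p^{-o(1)}$. We also obtain the leading constant of the minimax exponent as $\delta\to0$.

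> *"The process of selecting a portfolio may be divided into two stages."*
> — Harry Markowitz, "Portfolio Selection," 1952.

## 1 Introduction

An investor with a large universe of stocks usually shortlists some of them before choosing weights. The shortlist may come from analysts, a statistical rule, or language model agents, and it will contain mistakes. This paper asks how many mistakes can be tolerated if the aim is to learn the Sharpe ratio that the correct shortlist would deliver.

Caner, Capponi, Sun and Tan (2026), henceforth CCST, give an answer in their Theorem A.1. They require *sensible screening*, meaning that the screened set contains the target set or is contained in it. They also require the ratio of the two sizes to tend to one. The first condition excludes a screen that misses one good stock and admits one bad stock. Together, the conditions exclude every screen with a fixed positive error rate.

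An example shows the difficulty. Let returns be uncorrelated with unit variance. Let half of the stocks form the target and have mean one, and let the others have mean zero. Suppose an agent misclassifies each stock independently with probability 0.1. The ratio of the two sizes tends to one, but the squared Sharpe ratio of the screened portfolio tends to 81% of its target. Taking the intersection, union or majority of finitely many such agents changes the error rates without making them zero.

We make three contributions.

1. **Few errors, in any pattern.** We measure a set of mistakes by an influence index. The index bounds the error of the plug-in estimator without nesting. When its worst-case value does not vanish, no method can estimate the target's efficient frontier (Theorem A.1).
2. **Many errors.** We construct an estimator that is consistent under independent errors of non-vanishing probability, together with a set of arbitrary errors of small influence. This is our main result (Theorem A.2 and Corollary A.1).
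3. **The limit.** We determine the skill that a screen must have for consistent estimation to be possible, and the minimax exponent for weak screens (Theorem A.3).

Section 2 gives the framework and related work. Section 3 describes the screening model, the algorithm and the results. Section 4 concludes. Formal statements and proofs are in Appendix A.

## 2 Screened Portfolio Framework

### 2.1 Returns and the Target

There are $p$ stocks with mean excess return $\mu$ and covariance matrix
$$\Sigma=BB'+\Psi ,$$
where $B$ is $p\times K$ and $K\ge0$ is fixed. The eigenvalue conditions of CCST correspond to $K=0$. The target $S^*$ is an unknown non-random set of $p^*$ stocks. The screen returns a random set $\hat S$ of $\hat p$ stocks. All quantities may depend on the sample size $n$.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{\ell_\infty}$ for the maximum absolute row sum. A prime denotes transposition without conjugation, $\triangle$ is symmetric difference, and $\Sigma_S^{-1}$ means $(\Sigma_S)^{-1}$. The positive constants $c,C$ may change from line to line.

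The efficient frontier of a set $S$ is determined by the $2\times2$ matrix
$$H(S)=(1_S,\mu_S)'\,\Sigma_S^{-1}\,(1_S,\mu_S).$$
The global minimum variance (GMV) portfolio has variance $1/H_{11}$ and squared Sharpe ratio $H_{12}^2/H_{11}$. The maximum squared Sharpe ratio is $H_{22}$. As in CCST, the quantity to be estimated is
$$SR_*^2=H_{12}(S^*)^2/H_{11}(S^*).$$

Put $W=(1,\mu,B)$ and $G(S)=W_S'\Psi_S^{-1}W_S$. Index the first two columns of $W$ by $o$ and the last $K$ by $f$. The Woodbury identity gives
$$H=G_{oo}-G_{of}(I_K+G_{ff})^{-1}G_{fo}.\tag{2.1}$$
For any square matrix $G$ of order $K+2$, let $\Phi(G)$ be the value of $H_{12}^2/H_{11}$ obtained from (2.1), or zero if this is undefined. Then $SR_*^2=\Phi(G(S^*))$. Given estimates $\hat W,\hat\Psi$ for the screened stocks, the plug-in estimator is
$$\widehat{SR}^2=\Phi(\hat W'\hat\Psi^{-1}\hat W).$$

### 2.2 Screening and Sharpe Ratios: Related Work

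For a known set of assets, high-dimensional Sharpe ratio estimation is studied by Fan, Weng and Zhou (2019), Caner, Medeiros and Vasconcelos (2023), and Hong, Li and Pan (2026). CCST let the set be random, and theirs is the closest result to ours. Since then, Uematsu and Tanaka (2026) have analyzed portfolios formed after Lasso screening, and Chen, He and Chen (2026) have proved sure screening for a high-frequency rule. Both design a screen so that it retains the relevant assets. We take the screen as given and allow it to lose a fixed fraction of them.

Several of our tools have earlier sources.

- Debiasing a noisy binary answer goes back to Warner (1965).
- Complex-valued pseudo-data were used against measurement error by Stefanski (1989) and Novick and Stefanski (2002). Küchenhoff, Mwalili and Lesaffre (2006) treat misclassification in regression by simulation.
- Polynomial approximation paired with moment-matching priors is the method of Lepski, Nemirovski and Spokoiny (1999). Related arguments for flipped bits appear in population recovery (Polyanskiy, Suresh and Wu, 2017). There one observes many noisy strings, whereas we observe one.
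- Our lower bound hides a parity in small blocks, a device familiar from streaming lower bounds (Verbin and Yu, 2011).
- Learning error rates from several raters is due to Dawid and Skene (1979). We use the moment identities of Jaffe, Nadler and Kluger (2015).

## 3 Stock Screening with Errors

### 3.1 The Influence of a Stock

For a column $a$ of $W$, let $w^a$ equal $\Psi_{S^*}^{-1}a_{S^*}$ on $S^*$ and zero elsewhere. Define
$$g^a=w^a+a-\Psi w^a .$$
For a target stock, $g^a_j$ is its unnormalized weight. For any other stock, it is the part of $a_j$ left after hedging with the target stocks. The influence of a set $J$, and the largest influence of $k$ stocks, are defined by
$$\omega(J)^2=\frac1{p^*}\sum_a\sum_{j\in J}(g_j^a)^2,\qquad \omega_k=\max_{|J|\le k}\omega(J).$$

If $W$ has bounded entries and $\Psi$ and $\Psi_{S^*}^{-1}$ have bounded row sums, then $\omega_k^2\le Ck/p^*$. The condition $\omega_1\to0$ is much weaker. It says only that $\max_{a,j}|g_j^a|=o(\sqrt{p^*})$.

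### 3.2 Noisy Screening

Write $z_j=1\{j\in S^*\}$.

**Definition: Noisy Screening.** A screen is *noisy with $k$ exceptions* if there are independent votes $V_j\in\{0,1\}$ with
$$P(V_j=1)=\alpha_j+\delta_jz_j,\qquad 0\le\alpha_j<\alpha_j+\delta_j\le1,$$
such that $|\hat S\,\triangle\,\{j:V_j=1\}|\le k$ with probability tending to one.

Here $\alpha_j$ is the false positive rate and $\delta_j$ is the skill of the screen. Put
$$\delta=\min_j\delta_j,\qquad L=1+\frac1{p^*}\sum_j\alpha_j .$$
The exceptions may depend on the votes and the returns in any way. The votes need not be independent of the returns.

Taking $\alpha_j=0$ and $\delta_j=1$ gives every screen with at most $k$ mistakes. With $k=o(p^*)$, this special case includes the screens allowed by CCST.

### 3.3 Algorithm

If $S^*$ were known, $w^a$ could be computed by iterating
$$w\leftarrow\operatorname{diag}(z)\{a+(I-\Psi)w\}.$$
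An unbiased substitute for $z_j$ is not enough, because the iteration multiplies each label by itself. We therefore use complex labels all of whose powers are unbiased. We also clip the iterates, so that no label can have a large effect.

The tuning parameters $R\ge3/\delta$, $m$, $Q$ and $\tau$ are non-random. The draws below are independent of each other, of the votes and of the data.

1. Draw a placebo screen $\mathcal P$ that contains stock $j$ with probability $\alpha_j$.
2. For each $j$, draw angles $\phi_j^+$ and $\phi_j^-$ from the densities
$$f_j^\pm(\phi)=\frac1{2\pi}\Big(1\pm\frac2{\delta_j}\sum_{l\ge1}R^{-l}\cos l\phi\Big),\qquad 0\le\phi<2\pi .$$
These are nonnegative because $R-1\ge2/\delta_j$. Set $\hat\zeta_j=Re^{i\phi_j^+}$ on $\hat S\setminus\mathcal P$, set $\hat\zeta_j=Re^{i\phi_j^-}$ on $\mathcal P\setminus\hat S$, and set $\hat\zeta_j=0$ elsewhere.
3. Obtain estimates $\hat W,\hat\Psi$ for the stocks in $\hat S\triangle\mathcal P$. Let $P_t$ project each coordinate onto the complex disc with center zero and radius $\tau Q^{t-m}$. For each column $\hat a$ of $\hat W$, start from $\hat w_0^a=0$ and compute
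$$\hat w^a_{t+1}=\operatorname{diag}(\hat\zeta)\,P_t\big(\hat a+(I-\hat\Psi)\hat w^a_t\big),\qquad t=0,\dots,m-1.$$
4. For all columns $a,b$, set $\tilde G_{ba}=\operatorname{Re}(\hat b'\hat w_m^a)$. Report $\widetilde{SR}^2=\Phi(\tilde G)$.

### 3.4 Sharpe Ratio Analysis

Let $\eta$ be the error in the estimated return moments. For a screen with at most $k$ mistakes and $\omega_k\to0$, Theorem A.1 gives
$$\Big|\widehat{SR}^2/SR_*^2-1\Big|=O_p(\omega_k^2+\eta).$$

For a noisy screen with $\omega_k+\eta\to0$, Theorem A.2 gives
$$\Big|\widetilde{SR}^2/SR_*^2-1\Big|=o_p(1)\quad\text{whenever}\quad\log\frac{3L}{\delta}=o\Big(\log\frac1{\omega_k+\eta}\Big).$$
If $\delta$ is bounded away from zero and $L$ is bounded, the last condition is automatic. Thus the condition that protects the plug-in estimator against $k$ mistakes also protects the corrected estimator against a fixed rate of additional random mistakes.

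Theorem A.3 shows that the requirement on $\delta$ cannot be weakened. Let $\kappa$ bound the condition number of $\Sigma$, and put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Over markets with bounded row sums, when $\delta\to0$ within the range where consistency is possible, the minimax relative error is
$$\Big(\frac1{\sqrt p}+\frac kp\Big)^{(1+o(1))\,\log(1/\rho)/\log(1/\delta)} .$$

## 4 Conclusion

The target Sharpe ratio can be learned from a screen that is only slightly better than a coin toss. Comparing the corrected and plug-in estimates then measures what the screening errors cost. The analysis also gives a reason to use several agents, since three independent agents reveal their own error rates.

The corrected estimator evaluates the target portfolio, but it does not recover its holdings. We keep the signal condition of CCST, which makes $SR_*^2$ of order $p^*$. For fixed $\delta$, we obtain a polynomial rate under bounded row sums but not the exact exponent. The results are asymptotic, and we make no claim about accuracy for small portfolios.

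## Appendix A: Proofs

**Assumption A.1.**

(i) The eigenvalues of $\Psi$ lie in $[1/\kappa,1]$ for a fixed $\kappa>1$.

(ii) The entries of $W$ are bounded by $C$.

(iii) If $K\ge1$, then $B_{S^*}'B_{S^*}\succeq cp^*I_K$.

(iv) $|H_{12}(S^*)|\ge cp^*$.

The upper bound 1 in (i) is a choice of units. Part (iv) is CCST's Assumption A.5(i). For $a=1$, part (i) gives $\|w^a\|^2\ge p^*$. Hence $\omega_k^2\ge\min(k/p^*,1)$, and $\omega_k\to0$ forces $k=o(p^*)$.

Let $\mathcal A$ be the set of stocks whose moments are used. It is $\hat S$ for the plug-in estimator and $\hat S\triangle\mathcal P$ for the corrected estimator.

**Assumption A.2.** The matrix $\hat\Psi$ is real and symmetric. For a non-random $\eta\to0$, with probability tending to one, $\|\hat\Psi-\Psi_{\mathcal A}\|\le\eta$ and every entry of $\hat W-W_{\mathcal A}$ is at most $\eta$ in absolute value.

Under Assumption A.1(i), the first bound is equivalent, up to a constant, to the same bound for the precision matrices. Estimates that satisfy these bounds on the whole universe satisfy them on any random subset. Fan, Liao and Mincheva (2011) construct such estimates when $\Psi$ is sparse.

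### A.1 The Plug-in Estimator

**Lemma A.1.** *Under Assumption A.1, there are $c,C$ such that $\|\tilde G-G(S^*)\|\le xp^*$ with $x\le c$ implies $|\Phi(\tilde G)/SR_*^2-1|\le Cx$. The same relative bound holds for the resulting estimates of $H_{11}$ and $H_{22}$.*

**Proof of Lemma A.1.** At $S^*$ we have $\|G\|\le Cp^*$ and $G_{ff}\succeq B_{S^*}'B_{S^*}\succeq cp^*I$. For small $x$, the matrix $(I+\tilde G_{ff})^{-1}$ therefore has norm at most $C/p^*$ and lies within $Cx/p^*$ of $(I+G_{ff})^{-1}$. By (2.1), $\|\tilde H-H\|\le Cxp^*$.

Also $0\preceq H\preceq G_{oo}$ and $H_{11}H_{22}\ge H_{12}^2\ge(cp^*)^2$. So $H_{11}$, $H_{22}$ and $|H_{12}|$ are all of exact order $p^*$, and the claims follow. **Q.E.D.**

**Lemma A.2.** *Under Assumption A.1, let $T$ be any set of stocks and put $J=T\triangle S^*$. Then*
$$\|G(T)-G(S^*)\|\le\kappa p^*\omega(J)^2.$$
*If $J\subseteq S^*$ or $J\cap S^*=\emptyset$, then $|G_{aa}(T)-G_{aa}(S^*)|\ge\|g^a_J\|^2/\kappa$ for each column $a$.*

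**Proof of Lemma A.2.** Let $a=Wx$ with $\|x\|=1$, and define $w,g$ from $a$ as in Section 3.1. By the Cauchy–Schwarz inequality, $\|g_J\|^2\le p^*\omega(J)^2$. Put $J_+=T\setminus S^*$ and $J_-=S^*\setminus T$.

The number $x'G(T)x$ is the maximum of $2a'v-v'\Psi v$ over vectors $v$ supported on $T$. The vector $a-\Psi w$ vanishes on $S^*$ and equals $g$ elsewhere. Expanding around $w$ gives
$$x'\{G(T)-G(S^*)\}x=\max_v\big\{2g_{J_+}'v_{J_+}-(v-w)'\Psi(v-w)\big\}.$$
Here $v-w$ equals $v$ on $J_+$ and $-g$ on $J_-$. For an upper bound, use $\Psi\succeq I/\kappa$. For a lower bound, take $v=g$ on $T$ and use $\Psi\preceq I$. This yields
$$\|g_{J_+}\|^2-\|g_{J_-}\|^2\ \le\ x'\{G(T)-G(S^*)\}x\ \le\ \kappa\|g_{J_+}\|^2-\|g_{J_-}\|^2/\kappa .$$
Both claims follow. **Q.E.D.**

**Theorem A.1.** *Suppose Assumptions A.1–A.2 hold.*

*(i) For any random $\hat S$, put $r_n=\omega(\hat S\triangle S^*)^2+\eta\hat p/p^*$. If $r_n=o_p(1)$, then*
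$$\Big|\widehat{SR}^2/SR_*^2-1\Big|=O_p(r_n).$$

*(ii) Let $K=0$ and $1\le k\le p^*/2$, and suppose $\omega_k\not\to0$. Then there are sets $T$ with $|T\triangle S^*|\le k$ for which the following holds, whatever the rates $\alpha_j,\delta_j$. No estimator of $(H_{11},H_{22})$ is ratio consistent for both targets $S^*$ and $T$ under all noisy screens with $k$ exceptions. If $\mu=1$, the same is true of the squared GMV Sharpe ratio.*

**Remarks.** 1. Under our two assumptions, the screening conditions of CCST give $r_n=O_p(|\hat p-p^*|/p^*+\eta)$. To see this, take $K=0$. If $\hat S\subseteq S^*$, their row-sum bound on $\Sigma_{S^*}^{-1}$ bounds the entries of $g^a$ on $S^*$. If $\hat S=S^*\cup J$ with $J$ disjoint from $S^*$, partitioned inversion gives
$$g^a_J=(\Sigma_J-\Sigma_{J,S^*}\Sigma_{S^*}^{-1}\Sigma_{S^*,J})\,(\Sigma_{\hat S}^{-1}a_{\hat S})_J .$$
The first factor has norm at most one. Their Condition A.1 bounds the row sums of $\hat\Psi^{-1}$ in the rows $J$. Hence $\|g_J^a\|\le C\sqrt{|J|}+C\eta\sqrt{\hat p}$, which gives the claim.

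2. CCST impose eigenvalue bounds and consistency on $S^*$ only. They then take the precision estimate for the smaller set to be a principal block of the estimate for the larger set. True precision matrices have this property only when the added stocks are uncorrelated with the others. We drop it and place the assumptions on all the stocks in use. In this form, part (i) also confirms their conjecture that spectral norm consistency suffices.

**Proof of Theorem A.1.** (i) On the event in Assumption A.2,
$$\|\hat W'\hat\Psi^{-1}\hat W-G(\hat S)\|\le C\eta\hat p.$$
Lemma A.2 holds for every set, and so for $\hat S$. Now apply Lemma A.1.

(ii) Take a set attaining $\omega_k$ and split it into its parts inside and outside $S^*$. For one part $J$ and one of the two columns $a$, we have $\|g_J^a\|^2\ge p^*\omega_k^2/4$. Put $T=S^*\triangle J$. By Lemma A.2 and $H_{aa}(S^*)\le Cp^*$, the ratio $H_{aa}(T)/H_{aa}(S^*)$ does not tend to one.

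Generate votes for the target $T$, independently of the returns, and let $\hat S$ report them exactly. Redrawing the votes in $J$ produces valid votes for the target $S^*$. So the same $\hat S$ is a noisy screen with $k$ exceptions for both targets, and no estimator is consistent for both. If $\mu=1$, the squared GMV Sharpe ratio equals $H_{11}=H_{22}$. **Q.E.D.**

### A.2 The Corrected Estimator

Let $\zeta_j$ be the labels that the algorithm would produce, from the same draws, if $\hat S$ were replaced by $\{j:V_j=1\}$. They are independent and satisfy $|\zeta_j|\le R$. With probability tending to one, they differ from $\hat\zeta_j$ for at most $k$ stocks.

For $l\ge1$ we have $\int R^le^{il\phi}f_j^\pm(\phi)\,d\phi=\pm1/\delta_j$. Therefore
$$E\zeta_j^l=\frac{P(V_j=1,\,j\notin\mathcal P)-P(V_j=0,\,j\in\mathcal P)}{\delta_j}=\frac{EV_j-\alpha_j}{\delta_j}=z_j.\tag{A.1}$$
Write $Z$, $D$ and $\hat D$ for the diagonal matrices of $z$, $\zeta$ and $\hat\zeta$.

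**Lemma A.3.** *Let $\zeta_1,\dots,\zeta_p$ be any independent complex variables with $|\zeta_j|\le R$ and $E\zeta_j^l=z_j\in\{0,1\}$ for all $l\ge1$. Let $u$ be a vector of polynomials in $\zeta$, without conjugates, of degree at most $r$. Then, for every non-random $h$,*
$$E|u'(D-Z)h|^2\le(r+1)(R+1)^2\,\|h\|_\infty^2\,E\|u\|^2 .$$

**Proof of Lemma A.3.** Put $Y_j=u_j(\zeta)(\zeta_j-z_j)$. Since $E\zeta_j^l=z_j^l$ for all $l$, averaging a polynomial over $\zeta_j$ amounts to substituting $z_j$. So $Y_j$ has mean zero given the other labels.

Take the orthogonal Hoeffding decomposition $Y_j=\sum_TY_{j,T}$ over sets of coordinates $T$ (Efron and Stein, 1981). By the previous paragraph, $Y_{j,T}=0$ if $j\notin T$. Each monomial of $Y_j$ involves at most $r+1$ labels, so $Y_{j,T}=0$ if $|T|>r+1$. Orthogonality and the Cauchy–Schwarz inequality give
$$E\Big|\sum_jh_jY_j\Big|^2=\sum_{|T|\le r+1}E\Big|\sum_{j\in T}h_jY_{j,T}\Big|^2\le(r+1)\sum_j|h_j|^2E|Y_j|^2 .$$
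Finally, $|Y_j|\le(R+1)|u_j|$. **Q.E.D.**

**Theorem A.2.** *Suppose Assumptions A.1–A.2 hold, and the screen is noisy with $k\ge1$ exceptions and known rates. Let*
$$R\ge3/\delta,\qquad Q\ge LR^{3m},\qquad\tau\asymp\sqrt{p^*/k},\qquad m\to\infty,\qquad(\omega_k+\eta)Q^m\to0.\tag{A.2}$$
*Then, with $q=\max(1/2,\,1-1/\kappa)$,*
$$\Big|\widetilde{SR}^2/SR_*^2-1\Big|=O_p(q^m)=o_p(1).$$
*The same holds for the target's minimum variance and maximum squared Sharpe ratio. Tuning that satisfies (A.2) exists whenever*
$$\omega_k+\eta\to0\qquad\text{and}\qquad\log\frac{3L}\delta=o\Big(\log\frac1{\omega_k+\eta}\Big).\tag{A.3}$$

**Remarks.** 1. The theorem requires neither nesting, nor $\hat p/p^*\to1$, nor any row-sum bound.

2. Suppose all errors are random, their rates are fixed, and $p\asymp p^*$. We may then take $k=1$. Beyond Assumptions A.1–A.2, the only condition is $\max_{a,j}|g_j^a|=o(\sqrt{p^*})$.

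3. Theorem A.1(ii) shows that $\omega_k\to0$ cannot be dropped. We do not claim that the rate $q^m$ is optimal.

**Proof of Theorem A.2.** Under (A.3), take $R=3/\delta$, $Q=(LR)^{3m}$ and
$$m=\Big\lfloor\Big\{\frac{\log(1/(\omega_k+\eta))}{6\log(LR)}\Big\}^{1/2}\Big\rfloor .$$
Then $m\to\infty$ and $Q^m\le(\omega_k+\eta)^{-1/2}$, which proves the last assertion.

Now assume (A.2), and fix columns $a,b$ of $W$. Divide $a$, $b$, their estimates and the clipping radii by $\sqrt{p^*}$. The iterates scale in the same way. Write $w,g$ for the rescaled $w^a,g^a$, and $\lambda_t$ for the rescaled radii. For large $n$ and $t<m$,
$$\lambda_0\ge\omega_k/\sqrt k,\qquad\lambda_{t+1}=Q\lambda_t,\qquad\sqrt k\,\lambda_t\le C/Q,\qquad\omega_k+\eta\le1/Q.\tag{A.4}$$
By Lemma A.1, it suffices to show that $|\hat b'\hat w_m-b'w|=O_p(q^m)$. Put $A=I-\Psi$, so that $\|A\|\le q$. All vectors are extended by zero where necessary.

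*Step 1: True labels.* Define non-random vectors by $w_0=0$ and
$$g_t=a+Aw_t,\qquad h_t=P_t(g_t),\qquad w_{t+1}=Zh_t .$$
Since $\|w_{t+1}\|\le\|Za\|+q\|w_t\|$, we have $\|w_t\|\le C$.

Any $k$ coordinates of $g$ have norm at most $\omega_k$. Hence fewer than $k$ coordinates exceed $\omega_k/\sqrt k$ in absolute value, and $\|P_t(g)-g\|\le\omega_k$.

We have $g=a+Aw$ and $w=Zg$, and $P_t$ is 1-Lipschitz. Therefore $\|w_{t+1}-w\|\le q\|w_t-w\|+\omega_k$. Both $w_m$ and $w$ are supported on $S^*$, so
$$|b'(w_m-w)|\le C(q^m+\omega_k).\tag{A.5}$$

*Step 2: A polynomial approximation.* Let $U=S^*\cup\{j:\zeta_j\ne0\}$ and $\Lambda=|U|/p^*$. For $j\notin S^*$ we have $P(\zeta_j\ne0)\le2\alpha_j$, so $E\Lambda\le2L$.

In Steps 2 and 3 we condition on $U$. The labels remain independent. They also still satisfy (A.1), because for $j\notin S^*$ all positive powers of $\zeta_j$ have mean zero on each of the events $\{\zeta_j=0\}$ and $\{\zeta_j\ne0\}$. The restrictions to $U$ of $a$, $b$, $g_t$ and $h_t$ have norm at most $C\sqrt\Lambda$.

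Define $y_0=0$ and $y_{t+1}=DAy_t+(D-Z)h_t$. Then
$$y_t=\sum_{i<t}(DA)^{t-1-i}(D-Z)h_i .$$
This is a vector of polynomials in $\zeta$ of degree at most $t$. It is supported on $U$ and satisfies $\|y_t\|\le C\sqrt\Lambda R^t$.

Let $u$ be a vector of polynomials of degree at most $m$, with $\|u\|\le\beta$ almost surely. Apply Lemma A.3 to each vector $(AD)^{t-1-i}u$, whose degree is less than $2m$. Since $\|h_i\|_\infty\le\lambda_{t-1}$ for $i<t$, summing the geometric series gives
$$(E|u'y_t|^2)^{1/2}\le C\sqrt m\,\beta R^t\lambda_{t-1},\qquad1\le t\le m.\tag{A.6}$$

*Step 3: The effect of clipping.* Let $v_0=0$ and $v_{t+1}=DP_t(a+Av_t)$. We compare $v_t$ with $x_t=w_t+y_t$. Put
$$e_t=Ay_t,\qquad d_t=P_t(g_t+e_t)-P_t(g_t)-e_t .$$
Since $x_{t+1}=D(h_t+e_t)$ and $a+Ax_t=g_t+e_t$,
$$v_{t+1}-x_{t+1}=D\{P_t(a+Av_t)-P_t(a+Ax_t)\}+Dd_t.\tag{A.7}$$

We always have $|d_{t,j}|\le2|e_{t,j}|$, and $d_{t,j}=0$ when $|g_{t,j}|+|e_{t,j}|\le\lambda_t$. With $\circ$ denoting the coordinatewise product, it follows that
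$$\|(d_t)_U\|\le\frac2{\lambda_t}\big(\|(g_t)_U\circ e_t\|+\|e_t\circ e_t\|\big).$$

Let $u$ be either $(g_t)_U$ or $e_t$. In both cases $u$ is a vector of polynomials of degree at most $t$, with norm at most $C\sqrt\Lambda R^t$. If $\sigma$ is a vector of independent uniform signs, then
$$\|u\circ e_t\|^2=E_\sigma\big|\{A(\sigma\circ u)\}'y_t\big|^2 .$$
Apply (A.6) for each fixed $\sigma$, and use $\lambda_{t-1}/\lambda_t=1/Q$. For $t\ge1$ this gives
$$(E\|(d_t)_U\|^2)^{1/2}\le C\sqrt{m\Lambda}\,R^{2t}/Q,$$
while $d_0=0$.

By (A.7), $\|v_{t+1}-x_{t+1}\|\le R\|v_t-x_t\|+R\|(d_t)_U\|$. Hence
$$(E\|v_m-x_m\|^2)^{1/2}\le C\sqrt{m\Lambda}\,R^{2m}/Q .$$
The vector $v_m-x_m$ is supported on $U$. Combining this bound with (A.6) for $u=b_U$, and using (A.4), we obtain
$$(E|b'(v_m-w_m)|^2)^{1/2}\le C\sqrt m\,\Lambda R^{2m}/Q.\tag{A.8}$$

*Step 4: Exceptions and estimation error.* This step is deterministic. Work on the event where the bounds of Assumption A.2 hold and $\hat D-D$ has at most $k$ nonzero entries. For large $n$ we have $k\le p^*$, so $|U\cup\mathcal A|\le2|U|$. Write
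$$\hat w_{t+1}-v_{t+1}=\hat D\{P_t(\hat a+(I-\hat\Psi)\hat w_t)-P_t(a+Av_t)\}+(\hat D-D)P_t(a+Av_t).$$

The last term has norm at most $2R\sqrt k\,\lambda_t\le CR/Q$. Both $\hat D$ and $\hat w_t$ vanish outside $\mathcal A$, so the first term has norm at most
$$R\big(\eta\sqrt{2\Lambda}+\eta\|\hat w_t\|+\|\hat w_t-v_t\|\big).$$
The recursion for $v_t$ gives $\|v_t\|\le C\sqrt\Lambda R^t$. Using $\eta\le1/Q$, we get
$$\|\hat w_{t+1}-v_{t+1}\|\le2R\|\hat w_t-v_t\|+C\sqrt\Lambda R^{t+1}/Q .$$
Thus $\|\hat w_m-v_m\|\le C\sqrt\Lambda(2R)^m/Q$. Since $\|\hat b-b_{\mathcal A}\|\le\eta\sqrt{2\Lambda}$, it follows that
$$|\hat b'\hat w_m-b'v_m|\le C\Lambda(2R)^m/Q.\tag{A.9}$$

*Step 5: Conclusion.* Combine (A.5), (A.8), (A.9) and $\Lambda=O_p(L)$. The total error is
$$O_p\big(q^m+\sqrt m\,LR^{2m}/Q\big).$$
Since $R\ge3$, the second term is at most $\sqrt m\,R^{-m}\le2^{-m}\le q^m$. **Q.E.D.**

We next remove the need to know the error rates.

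**Corollary A.1.** *Suppose Assumptions A.1–A.2 hold, $p\to\infty$, the fraction $\pi_*=p^*/p$ stays in a compact subset of $(0,1)$, and the entries of the $g^a$ are bounded. Let three agents perform noisy screening with $k=o(p)$ exceptions and mutually independent votes. Let their unknown rates $\alpha^{(i)}$ and $\delta^{(i)}>0$ depend on neither $j$ nor $n$. Then the algorithm, run on the first agent's screen with the rates estimated below, is ratio consistent for $SR_*^2$. Its tuning depends only on $p$, $k$ and $\eta$.*

**Proof of Corollary A.1.** Put $\varepsilon=p^{-1/2}+k/p$. Average across stocks to obtain the means $M_i$, the covariances $M_{il}$ and the third joint central moment $M_{123}$ of the three selection indicators. By Chebyshev's inequality, up to errors $O_p(\varepsilon)$,
$$M_i=\alpha^{(i)}+\pi_*\delta^{(i)},\qquad M_{il}=\pi_*(1-\pi_*)\delta^{(i)}\delta^{(l)}\quad(i\ne l),$$
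$$M_{123}=\pi_*(1-\pi_*)(1-2\pi_*)\delta^{(1)}\delta^{(2)}\delta^{(3)}.$$
Hence $F=|M_{123}^2+4M_{12}M_{13}M_{23}|^{1/2}$ estimates $\pi_*(1-\pi_*)\delta^{(1)}\delta^{(2)}\delta^{(3)}$. The estimates
$$\hat\delta=F/M_{23},\qquad\hat\alpha=M_1-\hat\delta\,(1-M_{123}/F)/2$$
have error $O_p(\varepsilon)$. Truncate them to $[3/R,1]$ and $[0,1]$ respectively.

Take $k'=\lceil p\sqrt\varepsilon\rceil$, $\tau=\sqrt{p/k'}$ and $Q=R^{4m}$. Let $m,R\to\infty$ so slowly that $(\varepsilon^{1/4}+\eta)Q^m\to0$. Since $\omega_{k'}\le C\varepsilon^{1/4}$, condition (A.2) holds for large $n$ with $k'$ in place of $k$.

Condition on the votes and the data. For each stock, the law of the placebo and the angles under the estimated rates is within $O_p(\varepsilon)$, in total variation, of their law under the true rates. Couple the two maximally, independently across stocks. The draws under the true rates are then independent of the votes and the data.

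The resulting labels $\hat\zeta$ and $\zeta$ differ on $O_p(p\varepsilon)$ stocks, and so on at most $k'$ stocks with probability tending to one. This fact and $|\hat\zeta_j|\le R$ are the only properties of $\hat\zeta$ used in the proof of Theorem A.2. **Q.E.D.**

### A.3 The Minimax Error

To isolate the cost of screening, we now let the estimator know $\mu$ and $\Sigma$. Fix $\kappa>1$, $M\ge2$ and $c_0\in(0,1]$. Let $\mathcal M$ be the class of triples $(\Sigma,\mu,S^*)$ for which $\Sigma$ has eigenvalues in $[1/\kappa,1]$ and
$$\min(\|\Sigma\|_{\ell_\infty},\|\Sigma^{-1}\|_{\ell_\infty})\le M,\qquad\|\mu\|_\infty\le1,\qquad p^*\ge p/4,\qquad|H_{12}(S^*)|\ge c_0p^*.$$

Each vote is correct with probability $(1+\delta)/2$, and there are always at most $k$ exceptions, where $0\le k\le p/2$. Define
$$\mathcal R=\inf_{\hat T}\ \sup\ E\min\big\{1,\,|\hat T/SR_*^2-1|\big\}.$$
The infimum is over all estimators, possibly randomized. The supremum is over $\mathcal M$ and over all rules, possibly randomized, for choosing the exceptions. Recall that $\varepsilon=p^{-1/2}+k/p$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

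**Theorem A.3.** *There are constants $c,C,p_0$, depending only on $\kappa,M,c_0$, such that the following hold for $p\ge p_0$.*

*(i) For $0<\delta\le1$, we have $\mathcal R\le C\varepsilon^{\log(1/\rho)/\log(C/\delta)}$.*

*(ii) For $0<\delta\le\rho^2/2$, we have $\mathcal R\ge c\rho^d/d$, where $d=\lceil\log(20/\varepsilon)/\log(1/(2\delta))\rceil$.*

*(iii) Let $p\to\infty$ and $k=o(p)$. Then $\mathcal R\to0$ if and only if $\log(2/\delta)=o(\log(1/\varepsilon))$. If this condition holds and $\delta\to0$, then*
$$\log\frac1{\mathcal R}=(1+o(1))\,\frac{\log(1/\rho)\,\log(1/\varepsilon)}{\log(1/\delta)} .$$

**Remarks.** 1. For $k\le\sqrt p$, the threshold in (iii) is $\delta=p^{-o(1)}$.

2. The markets used for (ii) have bounded row sums of both $\Sigma$ and $\Sigma_{S^*}^{-1}$. They therefore satisfy the population assumptions of CCST, and they have $\omega_k^2\asymp k/p$. For $k\ge1$ and $\eta=0$, condition (A.3) on these markets is exactly the condition in (iii). So its dependence on $\delta$ is sharp.

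**Proof of Theorem A.3.**

*Step 1: Upper bound.* First suppose $\|\Sigma\|_{\ell_\infty}\le M$. Use the labels of Section 3.3 with radius $3/\delta$, and put $R=4/\delta$. The argument uses only that $a,b$ have bounded entries, that $\zeta$ satisfies the hypotheses of Lemma A.3, and that $\hat\zeta$ is bounded by $R$ and differs from $\zeta$ in at most $k$ places.

Let $1/\gamma_0,\dots,1/\gamma_{m-1}$ be the zeros of the Chebyshev polynomial of degree $m$, rescaled to $[1/\kappa,1]$. The classical Chebyshev bound states that $|\prod_t(1-\gamma_tx)|\le2\rho^m$ on this interval (Saad, 2003). The matrices $A_t=I-\gamma_t\Sigma$ have $\ell_1$, $\ell_2$ and $\ell_\infty$ operator norms at most $M_1=1+\kappa M$.

Start from zero and iterate, without clipping,
$$\hat w_{t+1}=\hat D(A_t\hat w_t+\gamma_ta).$$
Define $v_t$ and $w_t$ in the same way, with $D$ and $Z$ in place of $\hat D$. Let $w$ be $\Sigma_{S^*}^{-1}a_{S^*}$ extended by zero, and put $h_t=A_tw_t+\gamma_ta$. Then
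$$\begin{aligned}w_{t+1}-w&=ZA_t(w_t-w),\\ v_{t+1}-w_{t+1}&=DA_t(v_t-w_t)+(D-Z)h_t,\\ \hat w_{t+1}-v_{t+1}&=\hat DA_t(\hat w_t-v_t)+(\hat D-D)(A_tv_t+\gamma_ta).\end{aligned}$$

The first line gives $|b'(w_m-w)|\le Cp\rho^m$.

In the second line, $\|h_t\|_\infty\le CM_1^t$. Unrolling the recursion and applying Lemma A.3 to each term gives $E|b'(v_m-w_m)|\le C\sqrt{mp}\,(RM_1)^m$.

In the third line, the last term has $\ell_1$ norm at most $CkR(RM_1)^t$. So $|b'(\hat w_m-v_m)|\le Cmk(RM_1)^m$.

Together, these bounds give
$$E|b'\hat w_m-b'w|\le Cp\{\rho^m+(2RM_1)^m\varepsilon\}.$$
Put $C_1=8M_1/\rho$ and $m=\lfloor\log(1/\varepsilon)/\log(C_1/\delta)\rfloor$. The right side is then at most $Cp\rho^m$. Take real parts for $a,b\in\{1,\mu\}$ and apply Lemma A.1 to obtain (i).

Now suppose instead that $\Gamma=\Sigma^{-1}$ has row sums at most $M$. With $T$ the complement of $S^*$, partitioned inversion gives
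$$b_{S^*}'\Sigma_{S^*}^{-1}a_{S^*}=b'\Gamma a-(\Gamma b)_T'\,(\Gamma_T)^{-1}(\Gamma a)_T .$$
The first term is known. For the second, apply the preceding argument to the matrix $\Gamma/\kappa$, the bounded vectors $\Gamma a$ and $\Gamma b$, and the labels $1-\zeta_j$. These labels are bounded by $R$, and $E(1-\zeta_j)^l=1-z_j$ for $l\ge1$.

*Step 2: A market that hides a parity.* Since $\delta\le\rho^2/2$ and $\varepsilon\ge p^{-1/2}$, we have
$$d\le C\log p,\qquad\rho^d\ge cp^{-1/4}.\tag{A.10}$$
Take $\mu=1$. Form $N=\lfloor p/(2d+2)\rfloor$ mutually uncorrelated blocks. Each consists of $d+1$ pairs of stocks $(j,\sigma)$, with $1\le j\le d+1$ and $\sigma=\pm1$. Any remaining stocks have unit variance, are uncorrelated with all others, and lie outside the target.

Within a block, let $e_{j,\sigma}$ be the coordinate vectors, and put
$$u_j=\frac{e_{j,+}+e_{j,-}}{\sqrt2},\qquad s_j=\frac{e_{j,+}-e_{j,-}}{\sqrt2},\qquad\Xi=\sum_{j=1}^d(s_ju_{j+1}'+u_{j+1}s_j').$$
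The vectors $u_j,s_j$ are orthonormal, so $\|\Xi\|=1$. The entry of $\Xi$ linking $(j,\sigma)$ to $(j+1,\sigma')$ is $\sigma/2$, so $\|\Xi\|_{\ell_\infty}\le2$.

Let $\theta=(\kappa-1)/(\kappa+1)$, and give each block the covariance matrix $(I-\theta\Xi)/(1+\theta)$. Its eigenvalues lie in $[1/\kappa,1]$ and its row sums are at most 2.

The target takes one stock $(j,y_j)$ from each pair. Then $p^*=N(d+1)\ge p/4$ and
$$SR_*^2=H_{12}(S^*)=1'\Sigma_{S^*}^{-1}1\in[p^*,\kappa p^*].$$
So every such triple belongs to $\mathcal M$.

Let $X$ be the inverse of the tridiagonal matrix of order $d+1$ with diagonal entries 1 and off-diagonal entries $-\theta/2$. Its spectral norm and row sums are at most $1/(1-\theta)$. The target's covariance matrix within a block equals $X^{-1}/(1+\theta)$, conjugated by a diagonal matrix of signs. The block therefore contributes
$$f(y)=(1+\theta)\Big(\operatorname{tr}X+2\sum_{i<l}X_{il}\,y_i\cdots y_{l-1}\Big)$$
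to $SR_*^2$.

Put $r_\pm=(1\pm\sqrt{1-\theta^2})/2$. The three-term recursion for tridiagonal determinants gives $\det X^{-1}=(r_+^{d+2}-r_-^{d+2})/(r_+-r_-)$. Since $\theta/(2r_+)=\rho$, Cramer's rule yields
$$X_{1,d+1}=\frac{(\theta/2)^d}{\det X^{-1}}\ge\sqrt{1-\theta^2}\,\rho^d .$$

*Step 3: Two priors.* Under the prior $\Pi_\pm$, let the blocks be independent, with $y$ uniform subject to $y_1\cdots y_d=\pm1$. Every nonempty proper subproduct of $y_1\cdots y_d$ has mean zero. So the prior means of $SR_*^2$ differ by
$$\Delta=4(1+\theta)NX_{1,d+1}\ge cp\rho^d/d .$$

Two such subproducts are uncorrelated unless their index sets are equal or complementary in $\{1,\dots,d\}$. Hence $\operatorname{Var}f\le C\sum_{i,l}X_{il}^2\le Cd$, and $\operatorname{Var}(SR_*^2)\le Cp$. By (A.10), $p/\Delta^2\to0$. For $p\ge p_0$, under either prior, $SR_*^2$ is therefore within $\Delta/4$ of its mean with probability at least $7/8$.

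*Step 4: The priors cannot be distinguished.* Code the two votes in a pair as $\xi_+,\xi_-\in\{-1,1\}$. Given $y_j$, their probability is
$$\tfrac14(1+\delta y_j\xi_+)(1-\delta y_j\xi_-)=\bar P(\xi)\,(1+y_j\ell_j),$$
where
$$\bar P(\xi)=\frac{1-\delta^2\xi_+\xi_-}4,\qquad\ell_j=\frac{\delta(\xi_+-\xi_-)}{1-\delta^2\xi_+\xi_-}.$$
Under $\bar P$ we have $E\ell_j=0$, $E|\ell_j|=\delta$ and $E\ell_j^2\le2\delta^2$. Averaging over $\Pi_\pm$, the votes in one block have density $1\pm\ell_1\cdots\ell_d$ with respect to $\bar P^{\otimes(d+1)}$.

By the choice of $d$, we have $(2\delta)^d\le\max(p^{-1/2},k/p)/10$. There are two cases.

*Case 1: $k/p\le p^{-1/2}$.* Use no exceptions. Under either prior, the chi-squared divergence of the votes in all blocks from the product of the laws $\bar P$ is at most
$$\{1+(2\delta^2)^d\}^N-1\le\exp\{p(2\delta)^{2d}\}-1\le e^{1/100}-1 .$$
So the two laws of $\hat S$ are within $1/4$ in total variation.

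*Case 2: $k/p>p^{-1/2}$.* The two laws of a block's votes are at total variation distance $\delta^d$. Under $\Pi_+$, use a maximal coupling in each block to turn the votes into a draw from their law under $\Pi_-$. The expected number of changed votes is at most $p\delta^d\le k/10$. Make these changes as exceptions if there are at most $k$ of them, and make none otherwise. Under $\Pi_-$, use no exceptions. By Markov's inequality, the two laws of $\hat S$ are within $1/10$ in total variation.

In both cases, the two error probabilities of any test between the priors sum to at least $3/4$. Apply this to the test that compares $\hat T$ with the midpoint of the prior means. By Step 3, under at least one prior, $|\hat T-SR_*^2|\ge\Delta/4$ with probability at least $1/4$. Since $SR_*^2\le\kappa p$, this proves (ii).

*Step 5: The threshold.* If $\log(2/\delta)=o(\log(1/\varepsilon))$, then (i) gives $\mathcal R\to0$. Otherwise, $\log(1/\varepsilon)\le C\log(2/\delta)$ along a subsequence. Along it $\delta\to0$ and $d$ is bounded, so (ii) keeps $\mathcal R$ away from zero.

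Finally, suppose the condition holds and $\delta\to0$. Then $d\sim\log(1/\varepsilon)/\log(1/\delta)\to\infty$, and the logarithms of the bounds in (i) and (ii) agree to first order. **Q.E.D.**
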